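# The limit of improving Hoeffding's inequality by moments of the means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hoeffding's inequality uses the average of the individual means, and Zheng's improvement also uses their variance. This paper determines how accurate a tail bound can be if it uses the first $m$ moments of the means. For sums of independent Bernoulli variables, these moments determine the square root of every tail probability to within $O(2^{-m})$. They determine the probability itself up to a factor $1+O(m^{-1/2})$ and an additive error $(1+O(m^{-1/2}))4^{-m}$. Examples show that the order $2^{-m}$ is optimal, and that the additive error is optimal up to the constant in its second term. For independent $[0,1]$-valued variables and integer thresholds, the worst-case loss from knowing only $m$ moments, at tail levels of at least $\delta$, is a factor of order $1+4^{-m}/\delta$.

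## 1 Introduction

Let $X_1,\dots,X_n$ be independent random variables in $[0,1]$ with mean vector $x=(x_1,\dots,x_n)$. Hoeffding's inequality [6] bounds the upper tail of their sum in terms of $n$ and $\sum x_i$. Zheng [12] observed that this discards information about the means, and obtained a smaller bound by also using $\sum x_i^2$. We ask how far this line of improvement can go.

For $x,y\in[0,1]^n$, write $x\sim_m y$ if $\sum_i x_i^j=\sum_i y_i^j$ for $j=1,\dots,m$. An *$m$-moment bound* is a valid tail bound that takes the same value at $x$ and $y$ whenever $x\sim_m y$. Hoeffding's bound has $m=1$, and Zheng's main bound has $m=2$.

Let $S_x$ be a sum of independent Bernoulli variables with means $x_i$, and let $T_x(k)=P(S_x\ge k)$. The relation $x\sim_m y$ holds exactly when $S_x$ and $S_y$ share their first $m$ moments. The closest earlier result that we know is the following, which rests on an expansion of Roos [9].

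**Theorem 1. (Daskalakis and Papadimitriou [2])** *If $x,y\in[0,1/2]^n$ and $x\sim_m y$, then*

$$d_{\rm TV}(S_x,S_y)\le 13(m+1)^{1/4}2^{-(m+1)/2}. \tag{1}$$

In the other direction, Diakonikolas, Kane and Stewart [4, Proposition B.1] gave a pair $x\sim_m y$ in $[0,1]^{m+1}$ at distance at least $4^{-m}$.

A tail bound is judged by its relative error, and Eq. (1) controls that error only for probabilities above roughly $2^{-m/2}$. We show that, for arbitrary means in $[0,1]$, control of the relative error extends down to the level $4^{-m}$ and stops there. Section 2 proves the upper bounds. Section 3 gives matching examples and treats $[0,1]$-valued variables at integer thresholds.

## 2 The tail comparison inequalities

Throughout, $C$ and $c$ denote positive absolute constants whose values may change.

**Theorem 2. (Tail Comparison)** *For all $m,n\ge1$, all $x\sim_m y$ in $[0,1]^n$, and all integers $k$,*

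$$T_x(k)\le\left(1+Cm^{-1/2}\right)\left(T_y(k)+4^{-m}\right) \tag{2}$$

*and*

$$\left|\sqrt{T_x(k)}-\sqrt{T_y(k)}\right|\le C\,2^{-m}. \tag{3}$$

We will join $x$ to $y$ by a path that preserves the moments, and then bound the duration of the path and the speed of the tail probability along it. This takes four lemmas. By enlarging $C$, we may assume that $m$ is large. We also assume that $k\ge1$, that $x$ and $y$ are sorted increasingly, and that $x\ne y$. Write $\omega(t)=t(1-t)$, and let $\mathcal T_d$ be the Chebyshev polynomial of degree $d$.

A Bernoulli sum $R$ has a log-concave mass function, by Newton's inequalities. If its variance is $v$, then $|\mathrm Ee^{i\theta R}|\le e^{-v(1-\cos\theta)}\le(1+v(1-\cos\theta))^{-1}$. Fourier inversion gives

$$\max_jP(R=j)\le(1+2v)^{-1/2}. \tag{4}$$

Let $J_i$ be the open interval between $x_i$ and $y_i$, let $\epsilon_i=\operatorname{sgn}(x_i-y_i)$, and put $F=\sum_i\epsilon_i1_{J_i}$. Since the vectors are sorted,

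$$i<j\text{ and }\epsilon_i\epsilon_j=-1\quad\Longrightarrow\quad J_i\text{ lies to the left of }J_j. \tag{5}$$

In particular, $|F|=\sum_i1_{J_i}$. The relation $x\sim_m y$ is equivalent to

$$\int_0^1F(t)t^j\,dt=0\qquad(0\le j<m). \tag{6}$$

The first lemma extends the variation of two means at a time in [5]. It uses the sign-change argument of classical moment theory [8].

**Lemma 1.** *There is a continuous path $x(\tau)\sim_m y$, $0\le\tau\le\ell$, from $x$ to $y$, with monotone coordinates and finitely many stages. In each stage the moving coordinates form a set $I$ of $m+1$ indices along which $\epsilon_i$ alternates. Inside a stage, these coordinates are smooth and distinct, and*

$$|\dot x_i|=\frac1{|A'(x_i(\tau))|}\quad(i\in I),\qquad \frac d{d\tau}\mathrm Ez^{S_{x(\tau)}}=-\epsilon_{\min I}(z-1)^{m+1}\mathrm Ez^R. \tag{7}$$

*Here $A(t)=\prod_{i\in I}(t-x_i(\tau))$, and $R$ is the Bernoulli sum with means $x_i(\tau)$, $i\notin I$.*

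*Proof.* The sequence of nonzero $\epsilon_i$ has at least $m+1$ runs of constant sign. Otherwise Eq. (5) would give a polynomial of degree less than $m$ with the sign of $F$ on every $J_i$, contradicting Eq. (6). Choose one index from each of $m+1$ consecutive runs to form $I$.

The intervals $J_i$, $i\in I$, are disjoint. Counting roots shows that $A_0(t)=\prod_{i\in I}(t-x_i)$ has the same sign $\eta=(-1)^{m+1}\epsilon_{\min I}$ on all of them and at their endpoints $y_i$. Let $\tau_1=\min_{i\in I}|A_0(y_i)|$.

For $0<\tau<\tau_1$, the polynomial $A=A_0-\eta\tau$ has exactly one root $x_i(\tau)$ in each $J_i$, $i\in I$, and $\dot x_i=\eta/A'(x_i(\tau))$. At time $\tau_1$, some coordinate reaches its target. Among the elementary symmetric functions $e_j$ of the moving coordinates, only $e_{m+1}$ changes, and its derivative is $-\epsilon_{\min I}$. Hence the first $m$ power sums are preserved. The generating function of the moving part is $\sum_je_j(z-1)^j$, which gives Eq. (7).

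The intervals have only shrunk, so Eq. (5) still holds and we can repeat the construction. It ends after at most $n$ stages. □

Define $J_i(\tau)$ and $F_\tau$ from the pair $x(\tau),y$. For a polynomial $Q$, put

$$\nu(Q)=\sum_{i\in I}|Q(x_i(\tau))|\,|\dot x_i|=-\frac d{d\tau}\int_0^1|F_\tau Q|\,dt.$$

Thus $\int_0^\ell\nu(Q)\,d\tau=\int_0^1|FQ|\,dt$. Also write

$$T=T_{x(\tau)}(k),\qquad r_l=P(R=k-m-1+l).$$

**Lemma 2.** *Inside each stage, $\nu(Q)\ge1$ for every monic $Q$ of degree $m$, and*

$$|\dot T|\le\max_{0\le l\le m}\binom ml r_l. \tag{8}$$

*If $K$ has degree $d<m$, has all its roots in $(0,1]$, and satisfies $K(0)=1$, then*

$$\binom{2m-2d}{2l-2}r_l\le T\nu(K)\qquad(l\ge1). \tag{9}$$

*Furthermore,*

$$\binom{2m-4}{2l-4}r_l\le T\nu(\omega)\qquad(l\ge2). \tag{10}$$

*Proof.* We suppress $\tau$. By Eq. (7), $\dot T=\pm\sum_l(-1)^l\binom mlr_l$. The sequence $\binom mlr_l$ is log-concave and hence unimodal, so its alternating sum is bounded in absolute value by its largest term. This proves Eq. (8).

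For monic $Q$ of degree $m$, Lagrange interpolation gives

$$Q(t)=\sum_{i\in I}\frac{Q(x_i)}{A'(x_i)}\prod_{j\in I\setminus\{i\}}(t-x_j). \tag{11}$$

Comparing leading coefficients shows that $\nu(Q)\ge1$.

Suppose that the roots of $Q$ lie in $[0,1]$, and let $W$ be the Bernoulli sum with those means. Substitute $t=1/(1-z)$ in Eq. (11) and multiply by $(1-z)^m$. This expresses the law of $W$ as a linear combination of the laws of the partial sums over $I\setminus\{i\}$. Each is stochastically smaller than the partial sum $S_I$ over $I$. Therefore

$$r_lP(W\ge m+1-l)\le r_lP(S_I\ge m+1-l)\,\nu(Q)\le T\nu(Q). \tag{12}$$

For $a\ge1$, the monic polynomial $2\cdot4^{-a}\mathcal T_a(2t-1)$ is bounded by $2\cdot4^{-a}$ on $[0,1]$. The Bernoulli sum defined by its roots has generating function $4^{-a}[(1+\sqrt z)^{2a}+(1-\sqrt z)^{2a}]$, so it has mass $2\cdot4^{-a}\binom{2a}{2j}$ at $j$.

Take $a=m-d$, and let $Q$ be the product of this polynomial and the monic multiple $\pm\pi_0K$ of $K$. Here $\pi_0$ is the product of the roots of $K$, which is also the probability that the $d$ corresponding variables all equal 1. Eq. (12) now gives Eq. (9). Taking $a=m-2$ and the factor $t(t-1)$ gives Eq. (10). □

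Let $V$ be the variance of $S_{x(\tau)}$, which does not depend on $\tau$. Let $v\le V$ be the smallest variance of $R$ over all stages.

**Lemma 3.** *We have $\int_0^1|F|\le8V$ and $\ell\le16V4^{-m}$. If $V\le8m$, then*

$$\int_0^1|F|\omega\le C,\qquad 4^m\ell\le1+Cm^{-1/2}+C(v/m)^{1/3}. \tag{13}$$

*Proof.* Rounding all coordinates to the nearer of 0 and 1 moves each of $x,y$ by at most $2V$ in the $1$-norm. The rounded vectors are sorted and their sums differ by at most $4V$, so their distance is at most $4V$. Thus $\int|F|=\|x-y\|_1\le8V$. Integrating $\nu(Q)\ge1$ with $Q=2\cdot4^{-m}\mathcal T_m(2t-1)$ bounds $\ell$.

Now let $V\le8m$, and take $I$ from a stage in which $R$ has variance $v$. Split $F=F_I+G$, where $F_I=\sum_{i\in I}\epsilon_i1_{J_i}$. By Eq. (5), $|F_I|\le1$ and $F_IG\ge0$. Substitute $t=\cos^2(\theta/2)$, $0<\theta<\pi$, and let $f,f_I,g$ be the odd $2\pi$-periodic extensions of $F,F_I,G$. By Eq. (6), $f$ is orthogonal to all trigonometric polynomials of degree at most $m$.

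We use a Jackson kernel $\kappa$ [3]. This is a nonnegative even trigonometric polynomial of degree at most $m/2$, with

$$\int_{-\pi}^{\pi}\kappa=1,\qquad\int_{-\pi}^{\pi}|\theta|\kappa(\theta)\,d\theta\le C/m.$$

Let $1\le L\le\sqrt m/4$ be an integer, and let $s(\theta)$ be either $\sin^2\theta$ or $(1-\cos^{2L^2}\theta)^3$. In both cases $s$ has degree at most $m/2$, has total variation 4 over a period, and satisfies $s\le L^2\sin^2\theta$. Put $\psi=sg$. Orthogonality gives

$$\psi(\theta)=\int_{-\pi}^{\pi}\big(\psi(\theta)-s(\phi)f(\phi)\big)\kappa(\theta-\phi)\,d\phi.$$

If $g(\theta)\ge1$, then

$$\psi(\theta)-s(\phi)f(\phi)\le2|\psi(\theta)-\psi(\phi)|+|s(\theta)-s(\phi)|.$$

This is immediate when $f_I(\phi)\ge0$. When $f_I(\phi)=-1$, it follows from $\psi(\phi)\le0$ and $\psi(\theta)\ge s(\theta)$. The case $g(\theta)\le-1$ is symmetric. Since $g$ is integer-valued, integration in $\theta$ bounds $\int|\psi|$ by $C/m$ times the sum of the total variations of $\psi$ and $s$.

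View $J_i$ as an arc. The variation of $s1_{J_i}$ is at most $2\inf_{J_i}s+2\int_{J_i}|s'|$. For $i\notin I$, the closure of each nonempty $J_i$ contains the corresponding mean of $R$. Since $\sin^2\theta=4\omega(t)$, the infima sum to at most $4L^2v$. Hence, for an absolute constant $C_0$,

$$\int_0^\pi|g|s\le\frac{C_0}m\left(1+L^2v+\int_0^\pi|g||s'|\right). \tag{14}$$

We also have $\int_0^\pi|g|\sin\theta\,d\theta=2\int_0^1|G|\le Cm$. With $L=1$ and $s=\sin^2\theta$, Eq. (14) therefore gives $\int_0^\pi|g|\sin^2\theta\,d\theta\le C$. This implies the first bound in Eq. (13).

Take the second choice of $s$, for which $|s'|\le6s/\sin\theta$ and $s\le L^6\sin^6\theta$ on $(0,\pi)$. Where $\sin\theta\ge12C_0/m$, we have $C_0|s'|/m\le s/2$, so this part of the last integral in Eq. (14) can be absorbed on the left. Elsewhere, $|s'|\le Cm^{-1}\sin\theta$. It follows that

$$\int_0^\pi|g|s\le C(1+L^2v)/m. \tag{15}$$

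Finally, put $\zeta=e^{-2i\theta}$ and $\Phi=\zeta\big(L^{-1}\sum_{j=0}^{L-1}\zeta^j\big)^2$. Then $|\Phi|\le1$ and $\int_0^\pi|\Phi|=\pi/L$. Since $\Phi$ is an average of powers of $\zeta$ with mean exponent $L$, we have $|1-\Phi|\le2\min(1,L\sin\theta)$, and so $|1-\Phi|^6\le Cs$. The formula

$$4^mQ(t)\sin\theta=\operatorname{Im}\left(e^{i(m+1)\theta}(1-\Phi)^6\right)$$

defines a monic $Q$ of degree $m$, because its right side is $\sin(m+1)\theta$ plus a sine polynomial of lower degree. By Lemma 2 and Eq. (15),

$$4^m\ell\le4^m\int_0^1(1+|G|)|Q|\le1+\frac CL+\frac{C(1+L^2v)}m.$$

Choosing $L=\big\lceil\frac18\big(m/(v+m^{-1/2})\big)^{1/3}\big\rceil$ completes the proof. □

For small $l$, we will apply Eq. (9) with $K$ concentrated near 0, where $|F|$ may be large. The next lemma shows that a large $|F|$ there supplies $R$ with enough extra trials to compensate. For even $h\ge2$, define

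$$\rho_h(t)=\left(\frac{1-\mathcal T_h(1-2t)}{2ht}\right)^2,\qquad M_h(\tau)=\int_0^1|F_\tau|\rho_h.$$

The polynomial $\rho_h$ has degree $2h-2$, has all its roots in $(0,1]$, and satisfies $\rho_h(0)=h^2$. Since $\rho_h(\sin^2\theta)=\sin^4(h\theta)/(h^2\sin^4\theta)$,

$$\rho_h(t)\le\min\left(h^2,\ \frac1{h^2t^2},\ \frac{1-t}{t^2}\right),\qquad\int_0^a\rho_h\le2\min(1,h^2a)\quad(0\le a\le1). \tag{16}$$

**Lemma 4.** *Suppose that $V\le8m$ and $1\le l<m^{8/9}$. Let $h$ be the power of 2 with $m/(16l)<h\le m/(8l)$. Then, inside each stage,*

$$r_l\le C\binom{2m}{2l}^{-1}T\nu(\rho_h) \tag{17}$$

*and*

$$r_l\le C\exp\left(-M_h^{1/12}\right)+C\binom{2m}{2l}^{-1}\frac{T\nu(\rho_h)}{(1+M_h)^2}. \tag{18}$$

*Proof.* For $j\in\{0,24\}$,

$$\binom{2m-4h+4}{2l+2j-2}\ge\left(1-\frac1{2l}\right)^{2l+46}\binom{2m}{2l+2j-2}\ge ch^{2j-2}\binom{2m}{2l}.$$

Eq. (9) with $K=\rho_h/h^2$ thus gives

$$h^{2j}r_{l+j}\le C\binom{2m}{2l}^{-1}T\nu(\rho_h). \tag{19}$$

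The case $j=0$ is Eq. (17). For Eq. (18), we may assume that $u=M_h^{1/12}$ exceeds a large absolute constant, since $r_l\le1$. Also $M_h\le64h^2m\le Ch^{11}$, so $u\le h$ for large $m$.

We again suppress $\tau$. By Eq. (6), $M_h=2\sum_{\epsilon_i=1}\int_{J_i}\rho_h$. The indices in $I$ contribute at most 4, since their intervals are disjoint. If $\epsilon_i=1$ and $x_i>1/2$, then $J_i$ either contains $(1/4,1/2)$ or lies in $[1/4,1]$. In both cases Eq. (16) gives $\int_{J_i}\rho_h\le C\int_{J_i}\omega$, so these indices contribute at most $C$ by Eq. (13). Consequently,

$$M_h\le C+4\sum_{i\notin I,\ 0<x_i\le1/2}b_i,\qquad b_i=\min(1,h^2x_i).$$

Choose a subset $H$ of these indices with $u^2\le\sum_Hb_i\le u^2+1$. Let $\xi_i$ be the summands of $R$, put $a_i=b_i/(h^2x_i)\le1$, and define

$$Y=\sum_Ha_i\xi_i,\qquad Z=\sum_Hb_i(1-\xi_i).$$

Call an outcome *good* if $Y\le u$ and $Z\ge u^2/4$. Since $\mathrm EY\le2$, we have $\mathrm Ee^Y\le e^4$. Since $\mathrm EZ\ge\frac12\sum_Hb_i$, Hoeffding's inequality gives $P(Z<u^2/4)\le e^{-u^2/8}$. Thus an outcome is good with probability at least $1-Ce^{-u}$.

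Take a good outcome $\xi$ counted by $r_l$, and an ordered list of 24 distinct indices in $H$ at which it is zero. Change these zeros to ones. The new outcome $\xi'$ is counted by $r_{l+24}$, has $Y\le u+24$, and satisfies

$$P(\xi')\prod a_i\ge h^{-48}P(\xi)\prod b_i,$$

where the products run over the list. Summing over all such outcomes and lists yields

$$(u+24)^{24}r_{l+24}\ge h^{-48}(u^2/4-24)^{24}(r_l-Ce^{-u}).$$

Hence $r_l\le Ce^{-u}+CM_h^{-2}h^{48}r_{l+24}$, and Eq. (19) finishes the proof. □

*Proof of Theorem 2.* First suppose that $V>8m$, and put $a=V/(m+1)>4$. In every stage, $R$ has variance at least $(m+1)(a-1/4)$. Its summands can therefore be split greedily into $m+1$ blocks, each of variance at least $a-1/2$. For a block with sum $R'$, unimodality and Eq. (4) show that the coefficients of $(z-1)\mathrm Ez^{R'}$ have absolute sum at most $\sqrt{2/a}$. By Eq. (7) and Lemma 3,

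$$|T_x(k)-T_y(k)|\le16a(m+1)4^{-m}(2/a)^{(m+1)/2}\le4^{-m}$$

for large $m$. This implies both claims.

From now on, let $V\le8m$. The arithmetic-geometric mean inequality for $v\le1$, and the size of $m$ for $v>1$, bound the last term of Eq. (13) by $\frac12\min(v,\sqrt v)+Cm^{-1/2}$. Since $1+\frac12\min(v,\sqrt v)\le\sqrt{1+2v}$ and $v\le8m$, we obtain

$$\frac{\ell}{\sqrt{1+2v}}\le(1+Cm^{-1/2})4^{-m},\qquad\ell\le C4^{-m}. \tag{20}$$

To prove Eq. (2), we bound the terms of Eq. (8) in three cases.

1. For $l=0$, Eq. (4) gives $r_0\le(1+2v)^{-1/2}$.

2. For $4\le l\le m$, use Eq. (9) with $K=1$, together with $\binom{2m}{2l-2}\ge\binom m{l-1}^2$. This gives
$$\binom mlr_l\le\frac{m-l+1}{l\binom m{l-1}}T\nu(1)\le Cm^{-2}T\nu(1).$$
Here $\int_0^\ell\nu(1)\,d\tau\le64m$.

3. For $1\le l\le3$, use Eq. (17) when $M_h\le\sqrt m$ and Eq. (18) otherwise. This gives
$$\binom mlr_l\le\frac Cm+\frac CmT\nu(\rho_h)\left(1_{\{M_h\le\sqrt m\}}+(1+M_h)^{-2}\right).$$
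Since $\nu(\rho_h)=-\dot M_h$, the coefficient of $T$ has integral at most $Cm^{-1/2}$.

Together these give $|\dot T|\le(1+2v)^{-1/2}+C/m+\beta T$, where $\beta\ge0$ and $\int_0^\ell\beta\le Cm^{-1/2}$. Gronwall's inequality and Eq. (20) prove Eq. (2).

To prove Eq. (3), note that $\binom ml^2/\binom{2m}{2l}$ is always at most 1. By Stirling's formula, it is at most $Cl^{-1/2}$ for $1\le l\le m/2$. For $m^{8/9}\le l\le m$, Eq. (10) and $r_l\le1$ therefore give

$$\binom ml^2r_l^2\le C\left(\frac ml\right)^4\binom ml^2\binom{2m}{2l}^{-1}T\nu(\omega)\le CT\nu(\omega).$$

For $1\le l<m^{8/9}$, multiply Eq. (18) by $r_l$. Use Eq. (17) in the first term and $r_l\le1$ in the second to get

$$\binom ml^2r_l^2\le C\sqrt{\frac hm}\,\frac{T\nu(\rho_h)}{(1+M_h)^2}.$$

Thus $|\dot T|\le1+\sqrt{\beta_1T}$, where

$$\beta_1=C\nu(\omega)+C\sum_h\sqrt{\frac hm}\,\frac{-\dot M_h}{(1+M_h)^2}$$

and $h$ runs over the powers of 2 in $[2,m/8]$. Eq. (13) and summation of a geometric series give $\int_0^\ell\beta_1\le C$. By the Cauchy–Schwarz inequality and Eq. (20),

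$$\int_0^\ell\left|\frac d{d\tau}\sqrt{T+4^{-m}}\right|d\tau\le2^m\ell+\sqrt{C\ell}\le C2^{-m}.$$

Since $0\le\sqrt{T+4^{-m}}-\sqrt T\le2^{-m}$, Eq. (3) follows. □

## 3 Examples and Comparisons

We now show that Theorem 2 is sharp. Part (a) below is the Chebyshev construction of [4], read as a statement about tails. Part (b) shows that this construction is not extremal for large $m$, and that the correction $m^{-1/2}$ in Eq. (2) has the right order.

**Theorem 3. (Lower Bounds)**

(a) *For every $m\ge1$ and $n=m+1$, there are $x\sim_m y$ in $[0,1]^n$ with $T_y(n)=0$ and $T_x(n)=4^{-m}$.*

(b) *For every sufficiently large $m$, there are $n=m+O(\sqrt m)$ and $x\sim_m y$ in $[0,1]^n$ with*

$$T_y(n)=0,\qquad T_x(n)\ge(1+cm^{-1/2})4^{-m}.$$

*Proof.* (a) Let $x$ and $y$ list, with multiplicity, the roots of $\mathcal T_{m+1}(1-2t)+1$ and $\mathcal T_{m+1}(1-2t)-1$. All these roots lie in $[0,1]$. The polynomials differ by a constant, so $x\sim_m y$. The products of their roots are $4^{-m}$ and 0.

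(b) Fix a small $\gamma\in(0,1)$, and let $m$ be large in terms of $\gamma$. Put $\theta_0=\gamma/\sqrt m$, $b=\cos^2(\theta_0/2)$, and $N=1+1_{(b,1)}$. Let $Q$ minimize $\int_0^1N|Q|$ among monic polynomials of degree $m$. Differentiating in its coefficients shows that $N\operatorname{sgn}Q$ is orthogonal to all polynomials of degree less than $m$. Hence $Q$ has $m$ distinct roots $t_1<\dots<t_m$ in $(0,1)$. Set $t_0=0$ and $t_{m+1}=1$.

We define $x$ and $y$ through their intervals and signs. For $j=0,\dots,m$, take the interval $(t_j,t_{j+1})$ with sign $(-1)^j$. If $t_{j+1}>b$, follow it by the interval $(\max(t_j,b),t_{j+1})$ with the same sign. Let $d$ be the number of these extra intervals, so that $n=m+1+d$. The resulting vectors are sorted, and $F=(-1)^mN\operatorname{sgn}Q$ almost everywhere. Thus $x\sim_m y$. Since $y_1=0$, we have $T_y(n)=0$.

Every set $I$ in Lemma 1 contains exactly one index for each $j$. So $\epsilon_{\min I}=1$, and all the coefficients $Q(x_i)/A'(x_i)$ in Eq. (11) are positive. It follows that $\nu(Q)=1$, and

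$$\ell=\int_0^1N|Q|,\qquad T_x(n)=\int_0^\ell P(R=d)\,d\tau. \tag{21}$$

We first bound $P(R=d)$. With $t=\cos^2(\theta/2)$, put $q(\theta)=4^mQ(t)\sin\theta$. This is $\sin(m+1)\theta$ plus a sine polynomial of lower degree. Comparing $Q$ with the polynomial corresponding to $\sin(m+1)\theta$ gives $\int_{-\pi}^\pi|q|\le8$.

We use the Erdős–Turán inequality in the form given in [10]. If $\Pi$ is monic of degree $D$ and $|\Pi(0)|=1$, then the number of its roots with argument in an arc of length $\alpha$ differs from $D\alpha/(2\pi)$ by at most

$$\frac8\pi\left(\frac D{2\pi}\int_{-\pi}^{\pi}\log^+|\Pi(e^{i\theta})|\,d\theta\right)^{1/2}.$$

Applied to $\Pi(e^{i\theta})=2ie^{i(m+1)\theta}q(\theta)$, this gives $d\le C\sqrt m$.

In the notation of Lemma 3, we have $1\le|f|\le2$ almost everywhere and $f*\kappa=0$. If $f$ has constant sign on an arc of length $2a$, evaluation at its midpoint gives $1\le3\int_{a\le|\theta|\le\pi}\kappa\le C/(ma)$. So each interval $(t_j,t_{j+1})$ has angular length at most $C/m\le\theta_0$. All $d$ means of $R$ are therefore at least $\cos^2\theta_0$, and

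$$P(R=d)\ge1-d\theta_0^2\ge1-C\gamma^2m^{-1/2}. \tag{22}$$

We next bound $\ell$, using a test function suggested by Szegő's theory of weighted extremal polynomials [11]. Fix a smooth even function $\chi\not\equiv0$, supported in $[-1,1]$, with $0\le\chi\le\log2$. Let $u(\theta)=\chi(\theta/\theta_0)$ on $[-\pi,\pi]$. Write $\tilde u$ for its periodic conjugate function and $\bar u=c\theta_0$ for its mean. Their Fourier series show that, for each fixed $a$, the $a$-th derivatives of $u$ and $\tilde u$ are $O(\theta_0^{-a})$.

Since $e^u\le N$, the Fourier series of the square wave gives

$$4^m\ell=\frac14\int_{-\pi}^\pi N|q|\ge\frac14\int_{-\pi}^\pi qe^u\operatorname{sgn}\sin\big((m+1)\theta+\tilde u\big)=\sum_{j\ge1\text{ odd}}\frac1{\pi j}\operatorname{Im}\int_{-\pi}^\pi qe^ue^{ij((m+1)\theta+\tilde u)}.$$

The function $e^{u+i\tilde u}$ has only nonnegative frequencies and has mean $e^{\bar u}$. Hence the term $j=1$ equals $e^{\bar u}$.

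For $j\ge3$, expand $q$ into its $O(m)$ exponentials, whose coefficients are bounded by an absolute constant. Each resulting phase has derivative at least $(j-1)(m+1)-Cj/\theta_0\ge jm/2$. Four integrations by parts bound each integral by $C(jm\theta_0)^{-4}$. Thus

$$4^m\ell\ge1+c\gamma m^{-1/2}-C\gamma^{-4}m^{-1}. \tag{23}$$

The constants in Eqs. (22) and (23) do not depend on $\gamma$. Substituting both into Eq. (21), with $\gamma$ small and then $m$ large, proves (b). □

We return to general variables in $[0,1]$. Let $B(x,k)$ be the supremum of $P(\sum X_i\ge k)$ over independent $[0,1]$-valued variables with mean vector $x$. This is the best bound when all the means are known. The best $m$-moment bound is $B_m(x,k)=\sup_{y\sim_m x}B(y,k)$.

**Corollary 1.** *For $m\ge1$ and $0<\delta\le1$, let $\Gamma_m(\delta)$ be the supremum of $B_m(x,k)/B(x,k)$ over all $n$, all $x\in[0,1]^n$, and all integers $k$ with $B(x,k)\ge\delta$. Then*

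$$\max\left(1,\frac{4^{-m}}\delta\right)\le\Gamma_m(\delta)\le2\left(1+Cm^{-1/2}\right)\left(1+\frac{4^{-m}}\delta\right).$$

*Proof.* A known rounding argument gives $T_y(k)\le B(y,k)\le2T_y(k)$; see Bentkus [1] for related comparisons. Given the $X_i$, draw independent Bernoulli variables with means $X_i$. Their sum has unconditional law $S_y$. An integer mean of a Bernoulli sum is a median [7]. By monotonicity, the rounded sum is therefore at least $k$ with conditional probability at least $1/2$ whenever $\sum X_i\ge k$. The upper bound now follows from Eq. (2).

For the lower bound, we may assume that $\delta\le4^{-m}$. Let $n=m+1$, and let $z$ list the roots of $\mathcal T_{m+1}(1-2t)-1+2\cdot4^m\delta$. They lie in $[0,1]$, and $z\sim_m x$ for the vector $x$ of Theorem 3(a). Hence $B(z,n)=\prod z_i=\delta$, while $B_m(z,n)\ge4^{-m}$. □

**Remark 1.** For $m=2$, the pair in Theorem 3(a) is $x=(\frac14,\frac14,1)$ and $y=(0,\frac34,\frac34)$. In Zheng's notation, both have $p=1/2$ and $\sigma^2=1/8$. Any bound based on $n$, $p$ and $\sigma^2$ must assign at least $1/16$ to the event $\sum X_i\ge3$, although this event has probability zero under the means $y$.

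**Remark 2.** The restriction to integer thresholds in Corollary 1 is needed. In Theorem 3(a), the smallest mean is $x_1=\sin^2(\pi/(2m+2))$. Make $X_1$ constant and the other variables Bernoulli. The threshold $m+x_1$ is then reached with probability $4^{-m}/x_1\ge cm^24^{-m}$, but it cannot be reached under $y$. By continuity, the corollary fails at this threshold for large $m$ and suitable vectors $z$ close to $y$.

Table 1 compares the tails in Theorem 3(a) for $m=7$. The two mass functions are $2^{-2m-1}\big[\binom{2m+2}{2j}\pm(-1)^{m+1-j}\binom{m+1}j\big]$. The relative discrepancy grows quickly as the tail decreases, while the difference of the square roots stays at most $2^{-m}$.

| $k$ | $4^mT_x(k)$ | $4^mT_y(k)$ | $2^m\lvert\sqrt{T_x(k)}-\sqrt{T_y(k)}\rvert$ |
|---|---|---|---|
| 5 | 4957 | 4992 | 0.248 |
| 6 | 981 | 960 | 0.337 |
| 7 | 57 | 64 | 0.450 |
| 8 | 1 | 0 | 1 |

Table 1. Tails of two Bernoulli sums with seven equal moments.

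## 4 Conclusions

As $m$ grows, the first $m$ moments of the means determine every Bernoulli tail much larger than $4^{-m}$ up to a factor $1+o(1)$, uniformly in the number of summands. They cannot always distinguish a tail of size $(1+cm^{-1/2})4^{-m}$ from zero. For independent $[0,1]$-valued variables and integer thresholds, $\frac12\log_2(1/\delta)+O(1)$ moments are necessary and sufficient to match the best bound within a fixed factor, such as 3, at all levels of at least $\delta$. We have not determined the best constant in Eq. (3), or whether the factor 2 in Corollary 1 can be removed.

## References

1. V. Bentkus, *On Hoeffding's inequalities*, Ann. Probab., 32 (2004), pp. 1650–1673.
2. C. Daskalakis and C. Papadimitriou, *Sparse covers for sums of indicators*, Probab. Theory Related Fields, 162 (2015), pp. 679–705.
3. R. A. DeVore and G. G. Lorentz, *Constructive Approximation*, Springer, 1993.
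4. I. Diakonikolas, D. M. Kane, and A. Stewart, *Optimal learning via the Fourier transform for sums of independent integer random variables*, arXiv:1505.00662, 2015.
5. W. Hoeffding, *On the distribution of the number of successes in independent trials*, Ann. Math. Statist., 27 (1956), pp. 713–721.
6. W. Hoeffding, *Probability inequalities for sums of bounded random variables*, J. Amer. Statist. Assoc., 58 (1963), pp. 13–30.
7. K. Jogdeo and S. M. Samuels, *Monotone convergence of binomial probabilities and a generalization of Ramanujan's equation*, Ann. Math. Statist., 39 (1968), pp. 1191–1195.
8. S. Karlin and W. J. Studden, *Tchebycheff Systems: With Applications in Analysis and Statistics*, Interscience, 1966.
9. B. Roos, *Binomial approximation to the Poisson binomial distribution: the Krawtchouk expansion*, Theory Probab. Appl., 45 (2001), pp. 258–272.
10. K. Soundararajan, *Equidistribution of zeros of polynomials*, Amer. Math. Monthly, 126 (2019), pp. 226–236.
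11. G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, 1975.
12. S. Zheng, *An improved Hoeffding's inequality*; published as *A refined Hoeffding's upper tail probability bound for sum of independent random variables*, Statist. Probab. Lett., 131 (2017), pp. 87–92.
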